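# The split rank of continuous knapsack sets with divisible capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wolsey and Yaman showed that partition inequalities describe the convex hulls of the continuous $\geq$- and $\leq$-knapsack sets with divisible capacities $c_1<\dots<c_n$. We ask how many rounds of split cuts are needed to reach these hulls from the linear relaxation. The worst case is exactly $n$ rounds, and exactly $\lceil n/k\rceil$ rounds of $k$-branch split cuts. For the $\geq$-set with nonnegative costs, $t\geq1$ rounds of split cuts give at least $1-2^{-t}$ times the optimal value, and this constant is best possible for every $t$. The extremal examples have doubly exponential capacities, and for capacities of moderate size far fewer rounds are needed. For $n\geq2$, the split rank is at most $1+\lceil\log n\rceil(3+6\log\log(c_n/c_1))$. On the other hand, every chain of $n$ capacities has a right hand side that requires $\lfloor\log n\rfloor-3$ rounds.

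**Keywords:** continuous knapsack set, divisible capacities, partition inequalities, split rank, integrality gap.

**Mathematics Subject Classification:** 90C11, 90C57

## 1 Introduction

Fix integers $n\geq1$ and $m\geq0$, and write $N=\{1,\dots,n\}$, $M=\{1,\dots,m\}$ and $S_0=S\cup\{0\}$ for $S\subseteq M$. The data are positive integers $b$, $a_i$ for $i\in M$, and capacities $c_1<\dots<c_n$ that form a *chain*, meaning that each one divides the next. With $x(A)=\sum_{i\in A}x_i$, the two continuous knapsack sets are

$$\mathcal Y_\geq=\{(y,x)\in\mathbb Z^n_+\times\mathbb R^{m+1}_+: cy+x(M_0)\geq b,\ x_i\leq a_i,\ i\in M\},$$

$$\mathcal Y_\leq=\{(y,x)\in\mathbb Z^n_+\times\mathbb R^{m+1}_+: cy\leq b+x(M_0),\ x_i\leq a_i,\ i\in M\}.$$

Their linear relaxations are $\mathcal P_\geq$ and $\mathcal P_\leq$. For $m=0$ the first set becomes

$$\mathcal Q(c,b)=\{(y,x)\in\mathbb Z^n_+\times\mathbb R_+: cy+x\geq b\},$$

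with linear relaxation $\mathcal P(c,b)$. Logarithms are to base 2.

These sets model an arc of a network on which capacity is installed in modules of $n$ sizes. For one module size, Magnanti, Mirchandani and Vachani [14] obtained the convex hull from the residual capacity inequalities, which are mixed integer rounding (MIR) cuts. For any number of divisible sizes, Wolsey and Yaman [18], building on Pochet and Wolsey [17], obtained it from the partition inequalities.

Here we ask how far these inequalities lie beyond general purpose cuts. MIR cuts are equivalent to split cuts [16], so the natural measure is the *split rank*: the number of rounds of all split cuts that turn the linear relaxation into the convex hull. We prove the following.

1. The largest split rank of $\mathcal Y_\geq$ or $\mathcal Y_\leq$ with $n$ capacities is exactly $n$. For $k$-branch split cuts, and for the stronger $k$-dimensional lattice cuts, the largest rank is exactly $\lceil n/k\rceil$.
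2. When nonnegative costs are minimized over $\mathcal Y_\geq$, the bound after $t\geq1$ rounds of split cuts is at least $1-2^{-t}$ times the optimal value. The constant cannot be improved for any $t$, even with $m=0$ and $n=t+1$.
3. For $n\geq2$, the split rank of either set is at most
$$1+\lceil\log n\rceil\,\big(3+6\log\log(c_n/c_1)\big).$$
4. For every chain $c$ there is a $b$ such that $\mathcal Q(c,b)$ has split rank at least $\lfloor\log n\rfloor-3$.

Thus the usual derivation of a partition inequality, with one rounding step per capacity, cannot be shortened in general. Yet it can be replaced by one of depth $O(\log^2n)$ whenever the capacities have polynomially many digits.

That $n$ rounds suffice is implicit in the inductive validity proof of [18, Theorem 4.3]. It is also implicit in the work of Kianfar [11], who recognized partition inequalities as $n$-step MIR inequalities [12]. We know of no better upper bound for these sets, and of no lower bound that grows with $n$. The integer $\leq$-knapsack set with divisible capacities needs just one round of Chvátal–Gomory cuts (Marcotte [15]), so a single continuous variable can raise its split rank from one to $n$. Our extremal inequality has the form of a lex-inequality of Conforti et al. [5], who showed that such inequalities need not be split cuts.

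Other work on split rank includes the example of infinite rank of Cook, Kannan and Schrijver [6] and the logarithmic lower bound of Dey [10] for mixing inequalities. Cornuéjols and Li [7] and Dash and Dubey [8] give linear lower bounds for polytopes in the unit cube with many constraints. Bodur et al. [2] bound the rank of a covering polyhedron from below by the logarithm of its integrality gap, provided that no coefficient exceeds its right hand side. For a single such row the gap is at most 2. Bhardwaj and Narayanan [1] bound the number of rounds needed to reach an integer hull by a polynomial in the encoding length. For the sets studied here, the bound in item 3 is polylogarithmic in that length.

Section 2 recalls the partition inequalities and defines the closures. Section 3 measures the progress guaranteed by $t$ rounds, and Section 4 shows that this guarantee is exact. Sections 5 and 6 prove items 3 and 4. Section 7 contains closing remarks.

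## 2 Partition inequalities and rounds of cuts

### 2.1 The convex hull

Given a chain $c$ and a positive integer $b$, compute

$$\beta_n=b,\qquad \kappa_j=\lceil\beta_j/c_j\rceil,\qquad \beta_{j-1}=\beta_j-(\kappa_j-1)c_j\qquad\text{for } j=n,\dots,1.$$

Put $r=\beta_0$ and $g_j=r\kappa_1\cdots\kappa_{j-1}$ for $j=1,\dots,n+1$. We denote by $F(c,b)$ the inequality

$$x+\sum_{j=1}^n g_jy_j\geq g_{n+1}. \tag{1}$$

The number $\beta_{j-1}$ is the residue of $b$ modulo $c_j$, taken in $\{1,\dots,c_j\}$. Hence $r\leq c_1$ and $\kappa_jc_j\leq c_{j+1}$ for $j<n$, so that

$$1\geq g_1/c_1\geq g_2/c_2\geq\dots\geq g_n/c_n. \tag{2}$$

Now take $S\subseteq M$ with $B(S)=b-a(M\setminus S)>0$, and indices $1\leq i_1<\dots<i_p<i_{p+1}=n+1$ with $p\geq1$. Let $\bar c=(c_{i_1},\dots,c_{i_p})$. The substitution

$$\bar x=x(S_0)+\sum_{j<i_1}c_jy_j,\qquad \bar y_l=\sum_{i_l\leq j<i_{l+1}}\frac{c_j}{c_{i_l}}\,y_j\quad(l=1,\dots,p) \tag{3}$$

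maps $\mathcal P_\geq$ into $\mathcal P(\bar c,B(S))$. A *partition inequality* is the inequality $F(\bar c,B(S))$ in the variables (3).

**Theorem 2.1** (Wolsey and Yaman [18, Section 3]). *A point of $\mathcal P_\geq$ lies in $\operatorname{conv}(\mathcal Y_\geq)$ if and only if it satisfies all partition inequalities. Equivalently, this holds if and only if $(y,x(S_0))\in\operatorname{conv}\mathcal Q(c,B(S))$ for all $S\subseteq M$.*

In [18], each ratio $c_j/c_{i_l}$ is truncated at the value $\kappa$ of its block, and the continuous variables start a first block of capacity 1. That form is covered by ours. If each index with a truncated coefficient is made a block of its own, the new blocks have $\kappa=1$ and the inequality does not change. If only the first block remains, the inequality is valid for $\mathcal P_\geq$.

The following change of variables was used by Chen and Dai [3].

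**Observation 2.1.** *Setting $x_i'=a_i-x_i$ for $i\in M$ and $x_0'=b+x(M_0)-cy$, with $y$ unchanged, maps $\mathcal P_\leq$ bijectively onto the set $\mathcal P_\geq$ with right hand side $b+a(M)$.*

So our upper bounds on the rank carry over to $\mathcal Y_\leq$. The same is true of our lower bounds, which have $m=0$. We work with the $\geq$ form from now on.

### 2.2 Closures

A *strip* is a set $\{(y,x):\pi_0<\pi y<\pi_0+1\}$ with $\pi$ and $\pi_0$ integral. Let $K$ be convex. Its *$k$-branch split closure* [13] is

$$\mathcal S_k(K)=\bigcap\operatorname{conv}\big(K\setminus(T_1\cup\dots\cup T_k)\big),$$

where the intersection is over all choices of strips $T_1,\dots,T_k$. The *split closure* is $\mathcal S=\mathcal S_1$, and $\mathcal S^t$ is its $t$-th iterate.

For an integer matrix $\Pi$ with $k$ rows, put

$$K_\Pi=\operatorname{conv}\{(y,x)\in K:\Pi y\in\mathbb Z^k\}.$$

The *$k$-dimensional lattice closure* [9] is $\mathcal L_k(K)=\bigcap_\Pi K_\Pi$. Both operators are monotone and keep all points of $K$ with $y$ integral, and $\mathcal L_k(K)\subseteq\mathcal S_k(K)\subseteq K$.

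A *round of order $k$* is an application of $\mathcal S_k$ or of $\mathcal L_k$. The *total order* of a sequence of rounds is the sum of their orders. We call a set *upward closed* if adding a nonnegative vector never leads out of it.

**Observation 2.2.** *i) Let $\phi(y,x)=(\bar y,\bar x)$ be an affine map in which $\bar y$ depends only on $y$, with integer coefficients and constants. If $\phi(K)\subseteq\bar K$, then $\phi(\mathcal S_k(K))\subseteq\mathcal S_k(\bar K)$.*

*ii) If $K$ is upward closed, then so are $K_\Pi$, $\mathcal L_k(K)$ and $\mathcal S_k(K)$.*

**Proof.** Part (i) holds because the preimage of a strip is a strip. For (ii), take a point of $K$ that satisfies $\Pi y\in\mathbb Z^k$, or that avoids $k$ given strips. It keeps this property when a sufficiently large integer is added to one coordinate. The claim follows by convexity. $\square$

## 3 The strength of $t$ rounds

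We first rewrite $\mathcal P(c,b)$. Define

$$u_{n+1}=1,\qquad u_j=\kappa_ju_{j+1}-y_j\quad\text{for } j=n,\dots,1.$$

Each $u_j$ is an affine function of $y$ with integer coefficients and constant, so $\{0<u_j<1\}$ is a strip. The constraint $y_j\geq0$ reads

$$u_j\leq\kappa_ju_{j+1}. \tag{4}$$

Put $w_1=c_1$ and $w_j=c_j-\kappa_{j-1}c_{j-1}$ for $j\geq2$. For $j\geq2$, the number $w_j$ is a multiple of $c_{j-1}$, and $0\leq w_j\leq c_j-c_{j-1}$. Finally let

$$\sigma_0=x-ru_1,\qquad \sigma_q=x-r-\sum_{j=1}^qw_j(u_j-1)\quad\text{for } q=1,\dots,n.$$

**Observation 3.1.** *The following identities hold:*

$$\sigma_0=x+\sum_{j<q}g_jy_j-g_qu_q\qquad(1\leq q\leq n+1), \tag{5}$$

$$\sigma_q=x+\sum_{j<q}c_jy_j-\beta_{q-1}-c_q(u_q-1)\qquad(1\leq q\leq n). \tag{6}$$

*In particular, $\sigma_n\geq0$ is the knapsack constraint and $\sigma_0\geq0$ is $F(c,b)$.*

**Proof.** For (5), sum $g_jy_j=g_{j+1}u_{j+1}-g_ju_j$ over $j<q$. For (6), multiply
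$$y_j-(\kappa_j-1)=\kappa_j(u_{j+1}-1)-(u_j-1)$$
by $c_j$, sum over $j<q$, and use $\beta_{q-1}=r+\sum_{j<q}(\kappa_j-1)c_j$. $\square$

**Lemma 3.1.** *Let $(y,x)\geq0$ and $0\leq i<q\leq n$.*

*i) If $u_q\leq0$, then $\sigma_i\geq0$.*

*ii) Suppose that $\kappa_j=1$ for $i<j<q$. If $\sigma_q\geq0$ and $u_{i+1}\notin(0,1)$, then $\sigma_i\geq0$.*

**Proof.** If $u_q\leq0$, then (4) gives $u_j\leq0$ for all $j\leq q$. So $\sigma_0\geq x\geq0$, and $\sigma_i\geq x-r+w_1\geq0$ if $i\geq1$.

In (ii), the case $u_{i+1}\leq0$ is covered by (i). If $u_{i+1}\geq1$, then (4) gives $1\leq u_{i+1}\leq\dots\leq u_q$. Hence $\sigma_i\geq\sigma_q$, where for $i=0$ we also use $r\leq w_1$. $\square$

Applying (ii) repeatedly with $q=i+1$ shows that every inequality $\sigma_i\geq0$ is valid for $\mathcal Q(c,b)$.

**Theorem 3.2.** *Let $K$ be obtained from $\mathcal P_\geq$ by rounds of total order $t\geq1$.*

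*i) If $t\geq n$, then $K=\operatorname{conv}(\mathcal Y_\geq)$.*

*ii) For every linear function $f$ with nonnegative coefficients,*
$$\inf_K f\geq(1-2^{-t})\min_{\mathcal Y_\geq}f.$$

**Proof.** As $K\supseteq\operatorname{conv}(\mathcal Y_\geq)$ and $\mathcal L_k\subseteq\mathcal S_k$, we may assume that every round is of the type $\mathcal S_k$.

Consider first $\mathcal P(c,b)$. Let $q_1>\dots>q_s$ be the indices $j\in\{1,\dots,n-1\}$ with $\kappa_j\geq2$, and put $q_0=n$ and $q_{s+1}=0$. By Lemma 3.1(ii), a nonnegative point that satisfies $\sigma_{q_l}\geq0$ and avoids one specific strip also satisfies $\sigma_{q_{l+1}}\geq0$. A round of order $k$ therefore advances $k$ places along this list. If $t>s$, and in particular if $t\geq n$, we reach $F(c,b)$.

If $t\leq s$, we reach $\sigma_q\geq0$ for $q=q_t$. By (6), this implies $x+\sum_{j<q}c_jy_j\geq c_q(u_q-1)$. Multiplying by $g_q/c_q$ and using (2) gives
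$$x+\sum_{j<q}g_jy_j\geq g_q(u_q-1),$$
which by (5) is $\sigma_0\geq-g_q$. Moreover $g_{n+1}\geq\kappa_{q_1}\cdots\kappa_{q_t}\,g_q\geq2^tg_q$. So in both cases the rounds yield

$$x+\sum_{j=1}^ng_jy_j\geq(1-2^{-t})g_{n+1}. \tag{7}$$

By Observation 2.2(i), applied to the maps (3), the same conclusions hold on $K$ for every partition inequality. Part (i) now follows from Theorem 2.1.

For (ii), let $(y,x)\in K$ and $\alpha=(1-2^{-t})^{-1}$. By (7) and the case $m=0$ of Theorem 2.1,
$$(\alpha y,\alpha x(S_0))\in\operatorname{conv}\mathcal Q(c,B(S))\quad\text{for all } S\subseteq M.$$
This is trivial when $B(S)\leq0$. Put $y'=\alpha y$, $x_0'=\alpha x_0$ and $x_i'=\min\{a_i,\alpha x_i\}$ for $i\in M$. Then $(y',x')\in\mathcal P_\geq$.

Given $S$, let $T=\{i\in S:\alpha x_i>a_i\}$ and $S'=S\setminus T$. We have
$$x'(S_0)=\alpha x(S'_0)+a(T),\qquad B(S)=B(S')+a(T).$$
Adding $a(T)$ to the continuous variable maps $\mathcal Q(c,B(S'))$ into $\mathcal Q(c,B(S))$. Thus $(y',x'(S_0))\in\operatorname{conv}\mathcal Q(c,B(S))$. By Theorem 2.1, $(y',x')\in\operatorname{conv}(\mathcal Y_\geq)$, and its cost is at most $\alpha f(y,x)$. $\square$

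**Example 3.1.** For $x+4y_1+12y_2+60y_3\geq77$ we have $\kappa=(2,2,2)$ and $r=1$. The derivation is:

| round | split on | inequality obtained |
|---|---|---|
| 1 | $u_3=2-y_3$ | $x+4y_1+12y_2+24y_3\geq41$ |
| 2 | $u_2=4-y_2-2y_3$ | $x+4y_1+8y_2+16y_3\geq29$ |
| 3 | $u_1=8-y_1-2y_2-4y_3$ | $x+y_1+2y_2+4y_3\geq8$ |

## 4 A continuous knapsack set of rank $n$

Now we show that neither part of Theorem 3.2 can be improved. Take an integer $H\geq2^{n+2}$, and set

$$c_j=H^{2^j-1}\quad(j\in N),\qquad b=1+c_1+\dots+c_{n-1}. \tag{8}$$

Then $r=1$, $\kappa_n=1$ and $\kappa_j=2$ for $j<n$. So $F(c,b)$ is

$$f(y,x):=x+\sum_{j=1}^n2^{j-1}y_j\geq2^{n-1}. \tag{9}$$

Let $v=(1,\dots,1,0)\in\mathbb Z^n$, so that $cv=b-1$. The point $(v,1)\in\mathcal Q(c,b)$ satisfies (9) at equality. We will see that points very close to $(v,0)$ are hard to cut off.

**Theorem 4.1.** *For the data (8), any set obtained from $\mathcal P(c,b)$ by rounds of total order at most $n-1$ contains a point with*
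$$f(y,x)<2^{n-1}-1+2^{n+2}/H.$$
*In particular, it contains a point that violates (9).*

As in the method of Chvátal, Cook and Hartmann [4], we use a family of points indexed by subsets. Put $D_i=Hc_i=H^{2^i}$. For nonempty $J\subseteq N$, define

$$\varepsilon^J_j=\frac1{c_j}\prod_{i\in J,\ i<j}D_i\quad(j\in J),\qquad z^J=\Big(v+\sum_{j\in J}\varepsilon_j^Je_j,\ \frac{2n|J|}{H}\Big),$$

where $e_j$ is the $j$-th unit vector. As $c_j\varepsilon^J_j\geq1$, all these points lie in $\mathcal P(c,b)$.

We need Dirichlet's approximation theorem in the following form. Given finitely many reals $\alpha_i$ and positive integers $D_i$, there is an integer $\ell$ with $1\leq\ell\leq\prod_iD_i$ such that each $\ell\alpha_i$ is within $1/D_i$ of an integer. To see this, cut the unit cube into $\prod_iD_i$ boxes with sides $1/D_i$, and apply the pigeonhole principle to the fractional parts of $\ell\alpha$ for $\ell=0,\dots,\prod_iD_i$.

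**Lemma 4.2.** *Let $s\geq0$, and let $K$ be an upward closed convex set that contains $\mathcal Q(c,b)$ and all $z^J$ with $|J|>s$. Then $\mathcal L_k(K)$ contains all $z^J$ with $|J|>s+k$.*

**Proof.** Let $|J|>s+k$, and let $\Pi$ be an integer matrix with $k$ rows and columns $\Pi_1,\dots,\Pi_n$. The set $K_\Pi$ is upward closed. So it suffices to find $(y,x)\in K$ with $\Pi y\in\mathbb Z^k$ and $(y,x)\leq z^J$.

Let $I$ consist of those $j\in J$ for which $\Pi_j$ is not in the span of the columns $\Pi_i$ with $i\in J$, $i<j$. Let $J'=J\setminus I$. Then $|I|\leq k$, so $|J'|>s$ and $z^{J'}\in K$. For $j\in J'$ we can write
$$\Pi_j=\sum_{i\in I,\ i<j}\alpha_{ij}\Pi_i.$$

For each $j\in J'$, Dirichlet's theorem gives an integer $\ell_j$ with
$$1\leq\ell_j\leq\prod_{i\in I,\ i<j}D_i$$
such that $\ell_j\varepsilon_j^{J'}\alpha_{ij}$ is within $1/D_i$ of an integer for every $i\in I$ with $i<j$. For each $i\in I$ we can therefore choose $\delta_i$ such that

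$$\delta_i+\sum_{j\in J',\ j>i}\ell_j\varepsilon_j^{J'}\alpha_{ij}\in\mathbb Z,\qquad|\delta_i|\leq\frac n{D_i}\leq\frac1{c_i}. \tag{10}$$

If $n\in I$, the sum for $i=n$ is empty and we take $\delta_n=0$. Define
$$y=v+\sum_{j\in J'}\ell_j\varepsilon_j^{J'}e_j+\sum_{i\in I}\delta_ie_i,\qquad x=\frac{2n|J|}H.$$
We check the three required properties.

- *$\Pi y$ is integral.* By (10), $\Pi(y-v)$ is an integer combination of the columns $\Pi_i$ with $i\in I$.

- *$(y,x)\leq z^J$.* For $j\in J'$, the bound on $\ell_j$ gives $\ell_j\varepsilon_j^{J'}\leq\varepsilon_j^J$. For $i\in I$, we have $\delta_i\leq1/c_i\leq\varepsilon_i^J$.

- *$(y,x)\in K$.* For $i<n$, the point $(v-e_i,1+c_i)$ lies in $\mathcal Q(c,b)$. Also $\theta=\sum_{i\in I}|\delta_i|\leq\sum_i1/c_i\leq1$. So $K$ contains
$$(1-\theta)z^{J'}+\sum_{i\in I\setminus\{n\}}|\delta_i|\,(v-e_i,\,1+c_i).$$
The first $n$ coordinates of this point are at most those of $y$, because $1-\theta\leq\ell_j$ and $-|\delta_i|\leq\delta_i$. Its last coordinate is at most
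$$\frac{2n|J'|}H+\sum_{i\in I}\frac{n(1+c_i)}{Hc_i}\leq\frac{2n|J|}H=x.$$
As $K$ is upward closed, it contains $(y,x)$. $\square$

**Proof of Theorem 4.1.** We may assume that every round is of the type $\mathcal L_k$. All the sets produced are convex, are upward closed and contain $\mathcal Q(c,b)$. By Lemma 4.2 and induction, the last of them contains $z^N$.

Now $\prod_{i<j}D_i=H^{2^j-2}$, so $\varepsilon_j^N=1/H$ for all $j$. Hence
$$f(z^N)=2^{n-1}-1+\frac{2^n-1+2n^2}{H},$$
and $2n^2\leq3\cdot2^n$ gives the claim. $\square$

**Corollary 4.3.** *i) The largest number of applications of $\mathcal S_k$ needed to reach the convex hull of a set $\mathcal Y_\geq$ with $n$ divisible capacities is exactly $\lceil n/k\rceil$. The same holds for $\mathcal L_k$, and for $\mathcal Y_\leq$.*

*ii) For every $t\geq1$, the constant $1-2^{-t}$ in Theorem 3.2(ii) is best possible.*

**Proof.** Part (i) combines Theorems 3.2(i) and 4.1 with Observation 2.1. For (ii), take $n=t+1$ in (8) and let $H\to\infty$. The minimum of $f$ over $\mathcal Q(c,b)$ is $2^t$, while the bound of Theorem 4.1 tends to $2^t-1$. $\square$

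## 5 Capacities of moderate size

In this section we show that a large rank requires very large capacities. The plan is to treat the lower and upper halves of the chain in parallel. Together they determine the required inequality up to a small additive error, and a short sequence of splits then removes this error.

### 5.1 Removing an additive error

Call a convex set $K\subseteq\mathcal P(c,b)$ *nearly exact* if
$$(y,x+1)\in\operatorname{conv}\mathcal Q(c,b)\quad\text{for all }(y,x)\in K.$$
Convex subsets of a nearly exact set, such as its split closure, are again nearly exact. For such sets, many steps of the derivation in Section 3 can be taken at once.

**Lemma 5.1.** *Let $K$ be nearly exact, and let $1\leq i\leq q\leq n$ with $c_q^2\leq c_i^3$. If $\sigma_q\geq0$ on $K$, then $\sigma_i\geq0$ on $\mathcal S^2(K)$.*

**Proof.** If $w_j=0$ for all $j$ with $i<j\leq q$, then $\sigma_i=\sigma_q$. Otherwise let $p$ be the smallest such index with $w_p>0$. The numbers $\omega_j=w_j/c_i$ for $j>i$ are nonnegative integers. Put

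$$W=\sum_{j=p}^q\omega_j,\qquad\eta=\sum_{j=p}^q\omega_j(u_j-1),\qquad\zeta=\sum_{j=p}^q\omega_j(u_j-u_p).$$

From $w_j\leq c_j-c_{j-1}$ we get $1\leq W\leq c_q/c_i-1$. Hence $W(W+1)\leq(c_q/c_i)^2\leq c_i$. The hypothesis $\sigma_q\geq0$ says that

$$\sigma_i\geq c_i\eta\quad\text{on } K. \tag{11}$$

Next we claim that $\sigma_i\geq c_i(u_p-u_j)$ is valid for $\mathcal Q(c,b)$ whenever $p\leq j\leq q$. Take a point of $\mathcal Q(c,b)$.

*Case 1: $u_p\leq0$.* By (4), $u_{l+1}\geq\min\{u_l,0\}$ for all $l$, so $u_j\geq u_p$. The claim follows from the validity of $\sigma_i\geq0$.

*Case 2: $u_p\geq1$.* By (4) and integrality, $u_l\geq1$ for all $l\geq p$. Therefore
$$\sigma_i=\sigma_n+\sum_{l=p}^nw_l(u_l-1)\geq c_i(u_p-1)\geq c_i(u_p-u_j).$$

Averaging these inequalities with weights $\omega_j/W$ shows that $\sigma_i\geq-c_i\zeta/W$ is valid for $\operatorname{conv}\mathcal Q(c,b)$. The coefficient of $x$ in $\sigma_i$ is 1 and $K$ is nearly exact, so

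$$\sigma_i\geq-c_i\zeta/W-1\quad\text{on } K. \tag{12}$$

Now define
$$\psi=W\eta+\zeta,\qquad\gamma=\frac{c_i}{W(W+1)}\geq1,\qquad L=\frac{c_i(\eta-\zeta)}{W+1}=\frac{c_iW}{W+1}(u_p-1).$$
Direct expansion gives
$$c_i\eta=L+W\gamma\psi,\qquad-c_i\zeta/W=L-\gamma\psi.$$
The function $\psi$ is affine in $y$ with integer coefficients and constant, so we may split on it. If $\psi\geq0$, then (11) gives $\sigma_i\geq L$. If $\psi\leq-1$, then (12) gives $\sigma_i\geq L+\gamma-1\geq L$. Thus $\sigma_i\geq L$ on $\mathcal S(K)$.

In the second round we split on $u_p$. If $u_p\geq1$, then $\sigma_i\geq L\geq0$. If $u_p\leq0$, then $\sigma_i\geq0$ by Lemma 3.1(i). $\square$

**Proposition 5.2.** *If $c_1\geq2$ and $K$ is nearly exact, then $F(c,b)$ is valid for $\mathcal S^t(K)$ for some $t\leq3+6\log\log c_n$.*

**Proof.** We proceed in phases of three rounds. At the start of a phase, $\sigma_q\geq0$ is known for some $q\geq1$. Initially $q=n$.

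Let $i$ be the smallest index with $c_i^3\geq c_q^2$, so that $i\leq q$. Two rounds give $\sigma_i\geq0$ by Lemma 5.1, and a third gives $\sigma_{i-1}\geq0$ by Lemma 3.1(ii). If $i=1$ we are done. Otherwise the next phase starts from the index $i-1$, and $c_{i-1}<c_q^{2/3}$.

If $s$ phases have not completed the derivation, the current index $q$ satisfies
$$1\leq\log c_q\leq(2/3)^s\log c_n.$$
Since $(3/2)^2>2$, this forces $s\leq2\log\log c_n$. So there are at most $1+2\log\log c_n$ phases. $\square$

### 5.2 Halving the chain

Fix $k$ with $1\leq k<n$. We use the notation

$$y'=(y_j)_{j>k},\qquad c'=(c_j/c_k)_{j>k},\qquad b'=\lceil b/c_k\rceil,\qquad x'=\frac1{g_k}\Big(x+\sum_{j\leq k}g_jy_j\Big).$$

**Observation 5.1.** *The inequality $F(c',b')$ in the variables $(y',x')$ is $F(c,b)$ divided by $g_k$.*

**Proof.** Index the quantities for $(c',b')$ by the original indices. Downward induction gives $\beta_j'=\lceil\beta_j/c_k\rceil$ for $j\geq k$ and $\kappa_j'=\kappa_j$ for $j>k$. Here we use that $\lceil\lceil\alpha\rceil/d\rceil=\lceil\alpha/d\rceil$ for every positive integer $d$. So $r'=\beta'_k=\kappa_k$, and $g_j'=g_j/g_k$ for $k<j\leq n+1$. $\square$

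Let $c^-=(c_1,\dots,c_k)$ and $c^+=(c_{k+1},\dots,c_n)$. The maps

$$\phi^-(y,x)=(y_1,\dots,y_{k-1},\,y_k+c'y',\ x),\qquad\phi^+(y,x)=\Big(y',\ x+\sum_{j\leq k}c_jy_j\Big)$$

are special cases of (3). They send $\mathcal P(c,b)$ into $\mathcal P(c^-,b)$ and $\mathcal P(c^+,b)$, respectively.

**Lemma 5.3.** *Let $K\subseteq\mathcal P(c,b)$ be convex, with $\phi^-(K)\subseteq\operatorname{conv}\mathcal Q(c^-,b)$ and $\phi^+(K)\subseteq\operatorname{conv}\mathcal Q(c^+,b)$. Then $K'=\{(y',x'):(y,x)\in K\}$ is a nearly exact subset of $\mathcal P(c',b')$.*

**Proof.** The coefficients $g_1,\dots,g_k$ depend only on $c_1,\dots,c_k$ and on the residue of $b$ modulo $c_k$. So $F(c^-,b)$ has these same coefficients, and its right hand side is $g_kb'$. Evaluated at $\phi^-(y,x)$, it reads $x'+c'y'\geq b'$. Thus $K'\subseteq\mathcal P(c',b')$.

Write $\phi^+(y,x)=(y',\tilde x)$. The map $(y',\tilde x)\mapsto(y',\tilde x/c_k+1)$ sends $\mathcal Q(c^+,b)$ into $\mathcal Q(c',b')$, because $b'\leq b/c_k+1$. By (2), we have $\tilde x/c_k\leq x'$. Hence $(y',x'+1)\in\operatorname{conv}\mathcal Q(c',b')$ for every $(y,x)\in K$. $\square$

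**Theorem 5.4.** *For a chain of $n\geq2$ capacities, the split rank of $\mathcal Y_\geq$ and of $\mathcal Y_\leq$ is at most*
$$1+\lceil\log n\rceil\,\big(3+6\log\log(c_n/c_1)\big).$$

**Proof.** Fix $C\geq2$ and put $\Lambda=\lfloor3+6\log\log C\rfloor$. We prove the following statement by induction on $s\geq0$.

> For every chain $c$ of $n\leq2^s$ capacities with $c_n/c_1\leq C$, and every $b$, the inequality $F(c,b)$ is valid for $\mathcal S^{1+s\Lambda}(\mathcal P(c,b))$.

These hypotheses pass to subchains. So by Observation 2.2(i) and Theorem 2.1, the statement implies that $1+s\Lambda$ rounds give the convex hull of every set $\mathcal Y_\geq$ with such a chain, including $\mathcal Q(c,b)$.

The case $n=1$, and thus $s=0$, is covered by Theorem 3.2(i). Suppose that the statement holds for $s$, and let $2\leq n\leq2^{s+1}$. Take $k=\lceil n/2\rceil$ and $K=\mathcal S^{1+s\Lambda}(\mathcal P(c,b))$.

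Both $c^-$ and $c^+$ have at most $2^s$ capacities. By the induction hypothesis and Observation 2.2(i), the set $K$ satisfies the assumptions of Lemma 5.3, so $K'$ is nearly exact. The entries of $c'$ lie between 2 and $C$. By Proposition 5.2, $F(c',b')$ is valid for $\mathcal S^\Lambda(K')$. Observations 2.2(i) and 5.1 now show that $F(c,b)$ is valid for $\mathcal S^\Lambda(K)$. This completes the induction.

The theorem follows with $s=\lceil\log n\rceil$ and $C=c_n/c_1$, using Observation 2.1 for $\mathcal Y_\leq$. $\square$

**Corollary 5.5.** *Let $R(C)$ be the largest split rank of a set $\mathcal Y_\geq$ or $\mathcal Y_\leq$ with divisible capacities and $c_n/c_1\leq C$. As $C\to\infty$,*
$$(1-o(1))\log\log C\leq R(C)\leq(6+o(1))(\log\log C)^2.$$

**Proof.** The upper bound follows from Theorem 5.4 and $n\leq1+\log C$. For the lower bound, take $H=2^{n+2}$ in (8). The rank is $n$, and $\log\log(c_n/c_1)\leq n+\log(n+2)$. $\square$

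## 6 A lower bound for every chain

Finally, we show that no choice of capacities keeps the rank bounded as $n$ grows. We work on a face on which $x=0$.

Call $(d,\rho)\in\mathbb R^p\times\mathbb R$ *admissible* if $0<\rho\leq d_1/2$ and $d_{j+1}\geq3d_j$ for $j<p$. By induction on $k$, this implies

$$\rho+\sum_{j<k}d_j\leq d_k/2\qquad(k=1,\dots,p). \tag{13}$$

Put
$$\mathcal R(d,\rho)=\Big\{y\in\mathbb R^p_+:dy\geq\rho+\sum_{j=1}^pd_j\Big\},\qquad f_p(y)=\sum_{j=1}^p2^{j-1}y_j.$$
Let $v^k=(0,\dots,0,2,1,\dots,1)$, with the entry 2 in position $k$. The points $v^1,\dots,v^p$ are linearly independent and satisfy $f_p(v^k)=2^p$. By (13), they lie in $\mathcal R(d,\rho)$.

Define $h_t=1+t(t+9)/2$ for $t\geq0$, and let $p_0=1$ and $p_{t+1}=2p_t+h_t$. Then $h_{t+1}=h_t+t+5$. Since $\sum_{s\geq0}h_s2^{-s-1}=7$, we also have
$$p_t=2^t\Big(1+\sum_{s<t}h_s2^{-s-1}\Big)\leq2^{t+3}.$$

**Lemma 6.1.** *If $p=p_t$ and $(d,\rho)$ is admissible, then $\mathcal S^t(\mathcal R(d,\rho))$ contains a point $y\in[0,2]^p$ with $f_p(y)\leq2^p-2^{-h_t}$.*

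**Proof.** For $t=0$ take $y=3/2$. Assume the claim for $t$, and let $p=p_{t+1}$, $\gamma=2^{-h_t}$ and $K=\mathcal S^t(\mathcal R(d,\rho))$. Given $\pi\in\mathbb Z^p$, we first find $y\in K\cap[0,2]^p$ with $\pi y\in\mathbb Z$ and $f_p(y)\leq2^p-\gamma$.

*Case 1: $\pi_j=0$ for all $j\leq p_t$.* Apply the induction hypothesis to the first $p_t$ entries of $d$, with the same $\rho$. Extend the resulting point by ones. By Observation 2.2(i) the extended point lies in $K$, and it has the required properties.

*Case 2: $\pi_j\neq0$ for some $j\leq p_t$.* Apply the induction hypothesis to the last $p_t$ entries of $d$, with $\rho$ increased by the sum of the other entries. This pair is admissible by (13). Extending the resulting point by zeros gives a point of $K$ with
$$f_p(y)\leq2^{p_t+h_t}(2^{p_t}-\gamma)=2^p-2^{p_t}.$$
Raise $y_j$ by less than 1 so that $\pi y$ becomes an integer. The point stays in $K$, which is upward closed, and now $f_p(y)\leq2^p-2^{p_t-1}\leq2^p-\gamma$.

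Next we pass to a point that does not depend on $\pi$. The convex set $K_\pi$ contains $y$ and all the $v^k$. Moving $y$ towards $v^1$, we obtain $y\in K_\pi\cap[0,2]^p$ with $f_p(y)=2^p-\gamma$.

Write $y=\sum_k\lambda_kv^k$ and $s_k=\lambda_1+\dots+\lambda_k$, with $s_0=0$. Then $s_p=1-\gamma2^{-p}$ and $y_k=s_{k-1}+2\lambda_k$. Hence $s_k=(y_k+s_{k-1})/2\geq0$ for all $k$, and $\lambda_k\leq y_k/2\leq1$. Put $\theta=1/(2p)$ and $\mu=1-\theta\gamma2^{-p}\geq1/2$. In the identity
$$y^*:=\frac\mu p\sum_{k=1}^pv^k=\theta y+\sum_{k=1}^p\Big(\frac\mu p-\theta\lambda_k\Big)v^k,$$
the weights on the right are nonnegative and sum to 1. So $y^*\in K_\pi$ for every $\pi$, and therefore $y^*\in\mathcal S(K)$.

Finally, $y^*\in[0,2]^p$ and $f_p(y^*)=2^p-\theta\gamma$, where $\theta\gamma\geq2^{-(t+5)-h_t}=2^{-h_{t+1}}$. $\square$

**Theorem 6.2.** *For every chain $c$ of $n$ capacities there is a positive integer $b$ such that $\mathcal Q(c,b)$ has split rank at least $\lfloor\log n\rfloor-3$.*

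**Proof.** We may assume that $t=\lfloor\log n\rfloor-4\geq0$. Then $p=p_t\leq n/2$. Take $d_j=c_{2j}$ for $j=1,\dots,p$, $\rho=c_1$ and $b=\rho+\sum_jd_j$. The pair $(d,\rho)$ is admissible, and $\mathcal R(d,\rho)$ is the face of $\mathcal P(c,b)$ on which $x$ and the remaining $y_j$ vanish.

The inequality $F(d,b)$ reads $x+\rho f_p(y)\geq\rho2^p$. So $f_p\geq2^p$ holds at all points of $\operatorname{conv}\mathcal Q(c,b)$ on this face. By Lemma 6.1 and Observation 2.2(i), $\mathcal S^t(\mathcal P(c,b))$ contains a point of the face with $f_p<2^p$. Thus the rank exceeds $t$. $\square$

## 7 Conclusion

We have determined the worst-case behavior of split cuts on continuous knapsack sets with $n$ divisible capacities. The rank is $n$, and using $k$ disjunctions at a time reduces it only to $\lceil n/k\rceil$. For the $\geq$-set with nonnegative costs, each round halves the worst-case relative gap. None of the bounds depends on the number of continuous variables, thanks to the decomposition in Theorem 2.1.

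In terms of the ratio $C=c_n/c_1$, our bounds do not match. Corollary 5.5 places the worst-case rank between $\log\log C$ and its square, up to constant factors. For the chain $c_j=2^j$, Theorems 5.4 and 6.2 place it between $\log n-O(1)$ and $O(\log^2n)$. The extra factor arises because Proposition 5.2 is applied afresh at each halving of the chain. We do not know whether these applications can be overlapped.
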